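# Contextual Convex Simulation Optimization with Common Random Numbers: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** The "optimize then predict" approach to contextual simulation optimization spends $T$ simulation runs at each of $n$ design covariates, for a budget $\Gamma=nT$. We determine how far this budget can be reduced when random seeds can be replayed at different decisions and covariates. For convex Lipschitz sample paths, with or without strong convexity, a budget of order $n\sqrt T$ gives the same accuracy at all covariates, up to logarithms and a polynomial in the decision dimension. The one exception is a jointly convex simulator with a single covariate, where the order is $nT^{3/4}$. Lower bounds against all adaptive algorithms show that no smaller exponent of $T$ is valid in every decision dimension, and that the exponent is one without replay. When the objective is strongly convex and its gradient has $m$ derivatives, we show that the minimax optimality gap with $d$ covariates is $\Gamma^{-2m/(2m+(d-\alpha)_+)}$ up to logarithms. Here $\alpha=1$ for paths convex in the decision and $\alpha=2$ for jointly convex paths. This is polynomially faster than the classical regression rate.

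## 1. Introduction

Many decisions must be made as soon as a covariate, such as a demand forecast, is observed, although their cost can be evaluated only by simulation. The contextual simulation optimization problem is

$$\min_{\theta\in\Theta} f(\theta;x):=\mathbb E[F(\theta;x)],\tag{1}$$

with decision $\theta\in\Theta\subset\mathbb R^q$ and covariate $x\in\mathcal X\subset\mathbb R^d$. In the framework of Hong and Jiang (2019), all simulation is done before $x$ is known.

One line of work fits a surrogate of $f$ over both arguments and optimizes it online. Its rates deteriorate with $q+d$; see Fan et al. (2026) for a recent analysis. A second line, "optimize then predict" (OTP), solves (1) at design covariates and smooths the solutions. It is related to the learning of solution paths (Dong et al. 2025). Lin, Luo and Hong (2025) analyzed OTP for strongly convex problems with inexact solutions. They divide a budget $\Gamma=nT$ among $n$ runs of $T$ stochastic gradient steps. The resulting optimality gap has order $\Gamma^{-2/(d+2)}$ for nearest neighbors, and $\Gamma^{-1+d/(2m)}$ for kernel ridge regression when the optimal-solution function is $C^m$.

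The analyses of Lin et al. and Fan et al. treat simulation outputs as independent observations. A simulator, however, can be rerun with the same seed at another input. This is the method of common random numbers, which we call *replay*. Its benefit here is not evident. Shared errors do not average out, and Chen et al. (2012) found that common random numbers harm prediction by stochastic kriging. Multilevel methods do exploit replay to estimate a mean response (Heinrich and Sindambiwe 1999, Rosenbaum and Staum 2017), and they are the closest earlier work. But estimating $f$ everywhere brings back the curse of dimensionality in $q$, and the solutions of a nonsmooth problem need not be unique or continuous in $x$.

This leaves two questions. (1) *Must the budget be the product of the number of design covariates and the cost of one problem?* (2) *Are the rates of classical regression the best that offline simulation can achieve?* We answer both in the negative and identify the correct orders.

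First, we give an OTP algorithm that solves $n$ nonsmooth problems to the accuracy of $T$ runs each, while using only about $\sqrt T$ seeds at each final design point. It repeatedly solves a sample-average problem, discards seeds, and compensates for them with a linear term computed from the dual solution.

Second, we prove lower bounds for all adaptive algorithms, whether or not they are of OTP form. They show that the exponent of $T$ in our budget is optimal, and that replay is necessary for the saving.

Third, under smoothness and strong convexity conditions of the kind used by Lin et al., we determine the minimax rate for every $d$, $q$ and $m$. Compared with regression, replay removes exactly one covariate dimension for sample paths convex in $\theta$, and exactly two for jointly convex paths.

Section 2 presents the model and the algorithm. Section 3 analyzes the error caused by discarding seeds. Section 4 gives the main theorems, and Section 5 concludes. The remaining proofs are in Appendices A–C.

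Throughout, $\|\cdot\|$ is the Euclidean norm, $\Pi$ denotes projection, and $t_+=\max\{t,0\}$. The positive constants $c,C$ may change from line to line, and the accuracy $\varepsilon$ is below a small constant. All constants depend only on $d$, except in Section 4.3 and Appendix C.

## 2. The Algorithmic Framework with Replay

### 2.1 The Simulator

Let $\Theta$ be the closed unit ball, $\mathcal X=[0,1]^d$ and $Z=\Theta\times\mathcal X$. The simulator can be run on the neighborhood $Z^+=\{\|\theta\|<2\}\times(-1,2)^d$. Seeds $1,2,\ldots$ generate independent copies $F_1,F_2,\ldots$ of the integrable random function $F$. One *call* specifies $(i,\theta,x)$ and returns $F_i(\theta;x)$ and a subgradient, selected measurably by the simulator. Replayed calls are charged in full.

**Assumption 1.** *Each sample path $F$ is 1-Lipschitz on $Z^+$, and the simulator has one of two types.*

- *Type $\alpha=1$: $F$ is convex in $\theta$, and subgradients are taken in $\theta$.*
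- *Type $\alpha=2$: $F$ is convex in $(\theta,x)$, and subgradients are taken in $(\theta,x)$.*

*For a known $\mu\in[0,1/4]$, the function $f-\frac\mu2\|\theta\|^2$ is convex in the same variables.*

We allow $\mu=0$, kinks in $f$, and multiple or boundary solutions. Joint convexity holds for two-stage linear programs with covariates on the right-hand side. It also holds for the newsvendor model of Lin et al., whose paths are uniformly Lipschitz once the normal inputs are truncated.

Write $\operatorname{gap}(\theta;x)=f(\theta;x)-\min_\Theta f(\cdot\,;x)$, which is at most 2. Let $\Gamma^*(\varepsilon)$ be the least number of calls with which some adaptive randomized algorithm returns a policy $\hat\theta:\mathcal X\to\Theta$ satisfying

$$\sup_{x\in\mathcal X}\mathbb E\operatorname{gap}(\hat\theta(x);x)\le\varepsilon$$

for every simulator in the class. Define $\Gamma^*_{\rm ind}(\varepsilon)$ in the same way for algorithms that use a new seed in every call. Set

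$$w=\min\{1,\sqrt{\varepsilon/\mu}\},\qquad T=\frac{w^2}{\varepsilon^2}=\min\Big\{\frac1{\varepsilon^2},\frac1{\mu\varepsilon}\Big\},\qquad n=\varepsilon^{-d/\alpha}.$$

Here $T$ is the usual stochastic-gradient cost of one problem, and $n$ will be the order of the number of design points. Note that $w\ge\sqrt\varepsilon$.

### 2.2 The Algorithm

We index subproblems by a point $p$ in a cube $P$. Each subproblem has a variable $y\in Y$, defined as follows.

| Type | $P$ | $Y$ | $F_i^p(y)$ | $\varphi^p(y)$ |
|---|---|---|---|---|
| $\alpha=1$ | $\mathcal X$ | $\Theta$, with $y=\theta$ | $F_i(\theta;p)$ | $0$ |
| $\alpha=2$ | $[-3,4]^d$ | $Z$, with $y=(\theta,x)$ | $F_i(\theta;x)$ | $\frac12\lVert x-p\rVert^2$ |

The true subproblem is to minimize $\bar M^p=\mathbb EF^p+\varphi^p$ over $Y$. For type 2, it chooses its own design covariate. This proximal parametrization goes back to Minty (1962) and Dudley (1974).

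A *model* is a pair $(S,v)$, where $S$ is a list of seeds, possibly with repetitions, and $v$ is a vector. It defines the convex functions

$$M^p(y)=\operatorname{avg}_{i\in S}F_i^p(y)+\langle v,y\rangle+\varphi^p(y).$$

Let $\delta_\ell=2^{-\alpha\ell}$, and let $J$ be the least integer with $\delta_J\le\varepsilon$. Thus $J$ has order $\log(1/\varepsilon)$. The next lemma solves a model and produces an accuracy certificate in the sense of Nemirovski et al. (2010).

**Lemma 1.** *Given $p\in P$ and a model with $\|v\|\le2J$, at most $CqJ|S|$ calls produce a point $\hat y\in Y$ and 1-Lipschitz affine functions $a_i\le F_i^p$, $i\in S$, such that*

$$M^p(\hat y)\le\min_{y\in Y}\big\{\operatorname{avg}_{i\in S}a_i(y)+\langle v,y\rangle+\varphi^p(y)\big\}+\varepsilon.\tag{2}$$

*In particular, $M^p(\hat y)\le\min_YM^p+\varepsilon$.*

Divide $P$ dyadically, so that level $\ell$ has $2^{d\ell}$ cubes. Let $p_Q$ be the center of a cube $Q$, and call the cubes at level $J$ *leaves*. For a large constant $C_0$, let

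$$N_\ell=\big\lceil C_0qJ^3\,w\min\{w,\delta_\ell\}/\varepsilon^2\big\rceil.\tag{3}$$

> **Algorithm 1. Optimize then Predict with Replay**
>
> **Offline stage.** Give the cube $P$ the model $S=(1,\ldots,N_0)$, $v=0$. For $\ell=0,\ldots,J$ and each cube $Q$ at level $\ell$:
>
> 1. Apply Lemma 1 to the model of $Q$ at $p_Q$, obtaining $y_Q$ and $(a_i)_{i\in S}$.
> 2. If $\ell<J$, draw a list $S'$ of $N_{\ell+1}$ entries of $S$, uniformly with replacement. Give every child of $Q$ the model $(S',v')$, where $v'=v+\operatorname{avg}_{S}\nabla a_i-\operatorname{avg}_{S'}\nabla a_i$.
>
> **Online stage.** Observe $x$.
>
> - For type 1, report $y_Q$ for a leaf $Q$ containing $x$.
> - For type 2, let $P'$ be the convex hull of the leaf centers. Let $(\tilde\theta(p),\tilde x(p))$ interpolate the leaf solutions linearly on a triangulation of the grid cells of these centers. Find $p\in P'$ with $p=\Pi_{P'}(p+x-\tilde x(p))$, and report $\tilde\theta(p)$.

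The fixed point exists by Brouwer's theorem, and we take the lexicographically first one. The online decision is a convex combination of at most $d+1$ stored solutions and requires no simulation.

The slopes $\nabla a_i$ play the role of the nonanticipativity multipliers of Rockafellar and Wets (1991). Linear corrections of subsampled objectives are familiar in smooth optimization (Johnson and Zhang 2013, Shamir et al. 2014). In our analysis, the certificate (2) replaces smoothness.

### 2.3 The Optimality Gap

For a model, write $e^p(y)=M^p(y)-\min_YM^p$. Define $\bar e^p$ likewise from $\bar M^p$.

**Lemma 2.** *For all $p,p'\in P$ and $y\in Y$, we have $e^{p'}(y)\le2e^p(y)+2\|p-p'\|^\alpha$. The same holds for $\bar e$.*

**Proposition 1.** *If $\bar e^{p_Q}(y_Q)\le3\varepsilon$ for every leaf $Q$, then the online decision satisfies $\operatorname{gap}(\hat\theta(x);x)\le C\varepsilon$ for every $x\in\mathcal X$.*

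Lemmas 1 and 2 and Proposition 1 are proved in Appendix A. It remains to show that the leaf solutions are this accurate, although each leaf holds few seeds.

## 3. The Impact of Discarding Seeds

The residuals $F_i^p-a_i$ are nonnegative. By (2), their average is small at every nearly optimal point. A bounded nonnegative variable with a small mean has a small variance, so the residuals can be subsampled heavily.

**Proposition 2.** *Under Assumption 1, with probability at least $1-\varepsilon$, every leaf of Algorithm 1 satisfies $\bar e^{p_Q}(y_Q)\le3\varepsilon$.*

*Proof.* Fix a leaf with center $p$. Let $y_*$ minimize $\bar M^p$, and define

$$K=\{y\in Y:\bar e^p(y)\le3\varepsilon\},\qquad [u]=\sup_{y\in K}|u(y)-u(y_*)|.$$

The set $K$ is deterministic. On $K$, Assumption 1 gives $\frac\mu2\|\theta-\theta_*\|^2\le3\varepsilon$, and for type 2 also $\frac12\|x-x_*\|^2\le3\varepsilon$. Hence $\|y-y_*\|\le Cw$ on $K$.

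*Step 1: Localization.* Suppose that $M$ is convex and $[M-\bar M^p]\le\varepsilon$. If $y\in Y\setminus K$, the segment from $y_*$ to $y$ contains a point $y'$ with $\bar e^p(y')=3\varepsilon$. Then $M(y')\ge M(y_*)+2\varepsilon$, and convexity gives

$$M(y)\ge M(y_*)+2\varepsilon\qquad\text{for }y\in Y\setminus K.\tag{4}$$

On $K$, we have $M(y_*)-\varepsilon\le M\le M(y_*)+4\varepsilon$. Therefore

$$M(y)-\min_YM\le5\varepsilon\qquad\text{for }y\in K.\tag{5}$$

Let $M_0,\ldots,M_J$ be the models on the path from the root to the leaf, all evaluated at the index $p$. Put $M_{-1}=\bar M^p$ and $t=\varepsilon/(2J+2)$. We show that, with high probability,

$$[M_\ell-M_{\ell-1}]\le2t,\qquad \ell=0,\ldots,J.\tag{6}$$

*Step 2: The residuals have a small mean.* Suppose that (6) holds up to some $\ell<J$. Condition on the sample paths and on the computation through the solve at level $\ell$. Let $p'$ be the center of that cube, with seeds $S$ and minorants $a_i$. Set $\eta=\|p-p'\|$ for type 1 and $\eta=0$ for type 2, and define

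$$R_i=F_i^p-a_i+\eta.$$

Since $|F_i^p-F_i^{p'}|\le\eta$, we have $0\le R_i\le F_i^{p'}-a_i+2\eta$. Each $R_i$ is 2-Lipschitz. The induction hypothesis gives $[M_\ell-\bar M^p]\le\varepsilon$. For $y\in K$, (2), Lemma 2 and (5), applied to the level-$\ell$ model, now give

$$\operatorname{avg}_SR_i(y)\le e^{p'}(y)+\varepsilon+2\eta\le11\varepsilon+2\|p-p'\|^\alpha+2\eta\le C\delta_\ell.$$

*Step 3: Concentration.* For $y\in K$, let $U_i=R_i(y)-R_i(y_*)$. Then $|U_i|\le Cw$. Nonnegativity of the residuals gives $\operatorname{avg}_S|U_i|\le C\delta_\ell$. Consequently,

$$\operatorname{avg}_SU_i^2\le Cw\min\{w,\delta_\ell\}.$$

By the definition of $v'$,

$$M_{\ell+1}-M_\ell=\operatorname{avg}_{S'}R_i-\operatorname{avg}_SR_i+\text{constant}.$$

Bernstein's inequality and (3) yield

$$\Pr\big(|\operatorname{avg}_{S'}U_i-\operatorname{avg}_SU_i|>t\big)\le2\exp\Big(-\frac{cN_{\ell+1}t^2}{w\min\{w,\delta_\ell\}+wt}\Big)\le2e^{-cC_0qJ}.$$

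The function $M_{\ell+1}-M_\ell$ is 4-Lipschitz, and $K$ has a $t/4$-net with at most $e^{CqJ}$ points. Thus (6) fails at level $\ell+1$ with conditional probability at most $2e^{(C-cC_0)qJ}$.

The same bound holds at the root. There we use the independent variables $F_i^p(y)-F_i^p(y_*)$, which are bounded by $Cw$, and $N_0\ge C_0qJ^3w^2/\varepsilon^2$.

For large $C_0$, a union bound over the $J+1$ levels and $2^{dJ}$ leaves gives (6) everywhere with probability at least $1-\varepsilon$. Then $[M_J-\bar M^p]\le\varepsilon$. Since $M_J(y_Q)\le M_J(y_*)+\varepsilon$, (4) shows that $y_Q\in K$. ∎

## 4. Optimal Sample Allocation and Convergence Rate

### 4.1 The Square-Root Law

Let $\gamma=\max\{1/2,\,1-d/(2\alpha)\}$. Thus $\gamma=1/2$, except that $\gamma=3/4$ when $\alpha=2$ and $d=1$.

**Theorem 1 (Upper bound).** *Under Assumption 1, Algorithm 1, run with accuracy parameter $c\varepsilon$, satisfies $\mathbb E\sup_x\operatorname{gap}(\hat\theta(x);x)\le\varepsilon$. Its number of calls, and hence $\Gamma^*(\varepsilon)$, is at most*

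$$Cq^2\log^5(1/\varepsilon)\;nT^\gamma.$$

*Proof.* With parameter $\varepsilon$, Propositions 1 and 2 bound the expected supremum by $C\varepsilon+2\varepsilon$. By Lemma 1 and (3), level $\ell$ costs at most

$$Cq^2J^4\,\delta_\ell^{-d/\alpha}\,w\min\{w,\delta_\ell\}/\varepsilon^2.$$

Here $\delta_\ell\in[\varepsilon/4,1]$. If $d\ge\alpha$, this expression is largest at $\delta_\ell=\varepsilon/4$, where it is at most $Cq^2J^4n\sqrt T$. Otherwise it is largest at $\delta_\ell=w$, where it equals $Cq^2J^4nT^{1-d/(2\alpha)}$. Sum over the levels and rescale $\varepsilon$. ∎

Theorem 1 changes the trade-off between coverage and exactness. Every leaf is solved to the full target accuracy, yet it holds only about $\sqrt T$ seeds. The remaining information reaches it through the vector $v$. When $\mu=0$ and $d\le\alpha$, the budget has order $\varepsilon^{-2}$ up to the prefactor, which is the cost of a single problem.

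### 4.2 Lower Bounds

**Theorem 2 (Lower bounds).** *For either type and every $\mu\in[0,1/4]$, the following hold.*

*(a) For every $q\ge1$, $\ \Gamma^*(\varepsilon)\ge c\,nT^{1-d/(2\alpha)}$.*

*(b) For $q\ge5d+1$ and $\chi=\varepsilon^{2d(d+2)/(q-1)}$, $\ \Gamma^*(\varepsilon)\ge c\,\chi\,n\sqrt T$.*

*(c) For the same $q$ and $\chi$, $\ \Gamma^*_{\rm ind}(\varepsilon)\ge c\,\chi\,nT/(q+\log(1/\varepsilon))$.*

The proof is in Appendix B. We make two remarks.

First, part (a) matches Theorem 1 up to logarithms for every fixed $q$ when $d\le\alpha$. In part (b), $\chi\ge c$ once $q\ge\log(1/\varepsilon)$. Moreover, $T\ge1/\varepsilon$, and the exponent in $\chi$ tends to zero as $q$ grows. Hence no bound $C(q)\,nT^{\gamma'}$ with $\gamma'<\gamma$ can hold for all $q$, however fast $C(q)$ grows.

Second, part (c) shows in the same sense that the exponent of $T$ is one without replay. This exponent is attained by running stochastic gradient descent separately at each leaf (Nemirovski et al. 2009, Hazan and Kale 2014) and applying Proposition 1.

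### 4.3 Smooth Strongly Convex Objectives

We now impose smoothness on the mean. The sample paths may still have kinks.

**Assumption 2.** *We have $\mu>0$, and the minimizer $\theta_*(x)$ is interior to $\Theta$ for every $x\in\mathcal X$. For an integer $m\ge1$ and a constant $B\ge1$, the gradient $\nabla_\theta f$ is $C^m$ on $Z^+$, with all partial derivatives of orders $1,\ldots,m$ bounded by $B$. For type 2, $f$ is also $C^2$, with second partial derivatives bounded by $B$.*

The smoothness requirements hold for some $B$ if the condition $f\in C^{m+1}$ of Lin et al. holds on the closure of $Z^+$. In this subsection and Appendix C, constants may depend on $d,q,m,\mu,B$.

We redefine $J$ as the least integer with $2^{-mJ}\le\sqrt\varepsilon$. The design covariates are the centers of the $2^{dJ}$ dyadic cubes of $\mathcal X$ at level $J$. The next lemma estimates the gradients at all of them from one seed, while visiting only a small fraction of them.

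**Lemma 3.** *Suppose Assumptions 1 and 2 hold. For each design covariate, let $z(x)=(\theta(x),x)\in Z$, with $\|z(x)-z(x')\|\le A\|x-x'\|$ for a known constant $A$. From one seed, one can compute vectors $\hat G(x)$ at all design covariates such that*

$$\mathbb E\hat G(x)=\nabla_\theta f(z(x)),\qquad\mathbb E\|\hat G(x)\|^2\le CJ^3,\qquad\|\hat G(x)\|\le C2^J.$$

*The number of calls is always at most $C2^{dJ}$, and its mean is at most $CJ2^{(d-\alpha)_+J}$. Here $C$ also depends on $A$.*

We use averages of these estimates to run projected gradient descent at all design covariates together, and then interpolate the solutions by local polynomials.

**Theorem 3 (Smooth objectives).** *For the class defined by Assumptions 1 and 2, and all $d,q,m\ge1$,*

$$c\,\varepsilon^{-1-\frac{(d-\alpha)_+}{2m}}\le\Gamma^*(\varepsilon)\le C\log^6(1/\varepsilon)\,\varepsilon^{-1-\frac{(d-\alpha)_+}{2m}}.$$

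*The upper bound is attained by an OTP algorithm with $\mathbb E\sup_x\operatorname{gap}(\hat\theta(x);x)\le\varepsilon$.*

Both results are proved in Appendix C. The minimax gap is therefore $\Gamma^{-2m/(2m+(d-\alpha)_+)}$ up to logarithms. For every finite $m$, this is polynomially faster than the regression rate $\Gamma^{-2m/(2m+d)}$ (Stone 1982) and the nonparametric rates of Lin et al. It equals $\Gamma^{-1}$ exactly when $d\le\alpha$.

### 4.4 Discussions

Table 1 lists the exponent $s$ in the budget $\varepsilon^{-s}$. In the first four rows, each entry is the smallest exponent valid for all $q$, ignoring logarithms. The last row compares classical regression with Theorem 3.

**Table 1. Budget exponents without and with replay**

| Class | Without replay | With replay |
|---|---|---|
| $\alpha=1$, $\mu=0$ | $d+2$ | $d+1$ |
| $\alpha=1$, fixed $\mu>0$ | $d+1$ | $d+\frac12$ |
| $\alpha=2$, $\mu=0$ | $\frac d2+2$ | $\max\{\frac d2+1,\,2\}$ |
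| $\alpha=2$, fixed $\mu>0$ | $\frac d2+1$ | $\max\{\frac{d+1}2,\,\frac54\}$ |
| Assumptions 1 and 2 | $1+\frac d{2m}$ | $1+\frac{(d-\alpha)_+}{2m}$ |

The gains rest on the sample-path conditions in Assumption 1, which Lin et al. do not impose. Our bounds count simulator calls only, and we have not optimized the logarithms or the dependence on $q$.

## 5. Conclusion

For convex Lipschitz simulators, the budget $nT$ is a consequence of using independent replications. Replay reduces it to $n\sqrt T$, or to $nT^{3/4}$ in one exceptional case, and improves on the regression rate when the mean is smooth. Our lower bounds show that these exponents are optimal in the senses stated above. One case remains open: for a nonsmooth mean, $d>\alpha$ and a fixed $q$, Theorems 1 and 2 do not determine the exact exponent, although the difference between their exponents vanishes as $q$ grows.

## Appendix A. The Subproblems and the Online Stage

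### A.1 Proof of Lemma 1

We use the center-of-gravity method. For a continuous convex function with values in $[-W,W]$ on a convex body in $\mathbb R^D$, the best of its first $k$ query points has error at most $2W(1-1/e)^{k/D}$ (Bubeck 2015, Theorem 2.1).

The function $M^p$ is $CJ$-Lipschitz on $Y$, so $k\le CqJ$ steps give error $\varepsilon$. Each step takes $|S|$ calls. Let $y_1,\ldots,y_k$ be the query points, and let $\hat y$ be the best one. Let $t_{ij}$ be the tangent plane of $F_i^p$ returned at $y_j$, and define

$$\check M(y)=\max_j\operatorname{avg}_{i\in S}t_{ij}(y)+\langle v,y\rangle+\varphi^p(y).$$

This function is convex, obeys the same Lipschitz bound, and is consistent with every value and subgradient that the method received. The guarantee therefore applies to it as well:

$$M^p(\hat y)=\check M(\hat y)\le\min_Y\check M+\varepsilon.$$

By the minimax theorem, the maximum over $j$ can be replaced by a fixed convex combination $(\lambda_j)$ without changing the minimum over $Y$. Take $a_i=\sum_j\lambda_jt_{ij}$. ∎

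### A.2 Proof of Lemma 2

For type 1, the claim follows from $|M^p-M^{p'}|\le\|p-p'\|$.

For type 2, let $y'=(\theta',x')$ minimize $M^{p'}$. Since $M^{p'}-\frac12\|x\|^2$ is convex, $e^{p'}(y)\ge\frac12\|x-x'\|^2$. Also, $M^{p'}-M^p$ equals $\langle p-p',x\rangle$ plus a constant. Hence

$$e^{p'}(y)\le e^p(y)+\|p-p'\|\,\|x-x'\|\le e^p(y)+\|p-p'\|^2+\tfrac12e^{p'}(y).$$

The same arguments apply to $\bar M$. ∎

### A.3 Proof of Proposition 1

For type 1, apply Lemma 2 with $p=p_Q$ and $p'=x$.

For type 2, let $p$ be the fixed point. The leaf centers used to interpolate at $p$ lie within $C2^{-J}\le C\sqrt\varepsilon$ of it. Lemma 2 and convexity give $\bar e^p(\tilde\theta,\tilde x)\le C\varepsilon$, where we omit the argument $p$.

The cube $P'$ contains $[-2,3]^d$. By the fixed-point equation, $x_k>\tilde x_k$ forces $p_k\ge3$, and $x_k<\tilde x_k$ forces $p_k\le-2$. Replacing $\tilde x$ by $x$ therefore lowers $\varphi^p$ by at least $2\sum_k|x_k-\tilde x_k|$. It raises $f$ by at most $\|x-\tilde x\|$. Thus $\bar e^p(\tilde\theta,x)\le C\varepsilon$.

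Finally, $\varphi^p$ does not depend on $\theta$, so $\operatorname{gap}(\tilde\theta;x)\le\bar e^p(\tilde\theta,x)$. ∎

## Appendix B. Proof of Theorem 2

### B.1 A Testing Lemma

The following is the standard Assouad argument for adaptive sampling. Consider simulators indexed by $b\in\{-1,1\}^k$, covariates $x_1,\ldots,x_k\in\mathcal X$, and sets $A_j\subset\Theta$. Call $\theta$ *wrong* for $(b,j)$ if $b_j=1$ and $\theta\in A_j$, or if $b_j=-1$ and $\theta\notin A_j$.

**Lemma 4.** *Suppose that:*

*(i) every $\theta$ that is wrong for $(b,j)$ has $\operatorname{gap}_b(\theta;x_j)\ge8\varepsilon$;*

*(ii) given the past, the law of each response depends on at most one coordinate $b_j$, with $j$ determined by the call, and flipping $b_j$ changes this law by at most $\nu$ in Kullback–Leibler divergence.*

*Then every algorithm with $\Gamma\le k/(2\nu)$ calls has $\mathbb E_b\operatorname{gap}_b(\hat\theta(x_j);x_j)\ge2\varepsilon$ for some $(b,j)$.*

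*Proof.* Let $\mathbb P_b$ be the law of the transcript and output. Let $b^{(j)}$ be $b$ with coordinate $j$ flipped, and let $\Gamma_j$ count the calls assigned to $j$. The chain rule gives $\mathrm{KL}(\mathbb P_b\|\mathbb P_{b^{(j)}})\le\nu\,\mathbb E_b\Gamma_j$. The average of this over $(b,j)$ is at most $\nu\Gamma/k\le1/2$.

By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/2$. The probabilities that $\hat\theta(x_j)$ is wrong under $b$ and under $b^{(j)}$ sum to at least one minus their distance. The average probability of being wrong is therefore at least $1/4$. ∎

In the constructions with replay, a seed consists of independent coins $\sigma_1,\ldots,\sigma_k$, and the law of $\sigma_j$ depends only on $b_j$. Near any query point, $F$ depends on at most one coin, determined by that point. We let the returned subgradient depend only on that coin, and we reveal the coin, which can only help the algorithm. Then (ii) holds with $\nu$ a bound on the divergences between the two coin laws.

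We take $F=\frac\mu2\|\theta\|^2+c_0H$, where $c_0=c_0(d)$ is small enough that $c_0H$ is $1/4$-Lipschitz. Put $\Delta=9\varepsilon/c_0$. Since $\mu w^2\le\varepsilon$, condition (i) holds if, for each wrong $\theta$, some point of norm at most $w$ lowers $\mathbb EH(\cdot\,;x_j)$ by at least $\Delta$.

### B.2 Part (a)

Choose $k\ge cw^{-d/\alpha}$ covariates more than $2w^{1/\alpha}$ apart. Let $\sigma_j\in\{-1,1\}$ have mean $\beta b_j$, where $\beta=3\Delta/w\le1/2$. Define

$$H=\|x\|^2+\max\Big\{2|\theta_1|-w,\ \max_j\big(\sigma_j\theta_1-\|x-x_j\|^\alpha\big)\Big\}.$$

This is convex in $\theta$. For $\alpha=2$ it is jointly convex, because $\|x\|^2-\|x-x_j\|^2$ is affine. Term $j$ can attain the maximum only where $\|x-x_j\|^\alpha\le w$, and these closed regions are disjoint.

We have $\mathbb EH(\theta;x_j)\ge\|x_j\|^2+\beta b_j\theta_1$, with equality when $|\theta_1|\le w/3$. Take $A_j=\{\theta_1\ge0\}$. The point $(-b_jw/3,0,\ldots,0)$ improves on every wrong decision by at least $\Delta$.

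Since $\nu\le C\beta^2\le C/T$, Lemma 4 gives $\Gamma^*\ge cw^{-d/\alpha}T=c\,nT^{1-d/(2\alpha)}$. ∎

### B.3 Part (b)

We place rare penalties on small caps of a sphere, as in Feldman (2016). A steep wall prevents a call from testing several caps, and the covariate determines which cap matters.

Let $r=n^{-1/(q-1)}$. A maximal $r$-separated subset of the unit ball of $\mathbb R^{q-1}$ has at least $n$ points, by volume. Lifting it to the sphere gives at least $n$ unit vectors $u_j\in\mathbb R^q$ at mutual distances at least $r$. Set

$$\kappa=r^2/64,\qquad a=w/2,\qquad t=\kappa a,\qquad\rho=4\Delta/t.$$

Then $\rho\le C/(\kappa\sqrt T)$. Since $q\ge5d+1$, we have $\kappa\ge\varepsilon^{2/5}/64$, and so $\rho\le C\varepsilon^{1/10}\le1/2$.

Choose $k$ covariates with $\|x_i-x_j\|^\alpha\ge2\rho w=16\Delta/\kappa$ for $i\ne j$, where $c\kappa^dn\le k\le n$. Let $\sigma_j\in\{0,1\}$ have mean $\pi_j=\rho(1+b_j/2)$. Define

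$$\Psi_0(\theta)=2(\|\theta\|-a-t)_+,\qquad\Psi(\theta)=\max\Big\{\Psi_0(\theta),\ \max_{j:\sigma_j=1}(\langle u_j,\theta\rangle-a)\Big\},$$

$$H=\|x\|^2+\max_j\big\{-\rho\langle u_j,\theta\rangle-\|x-x_j\|^\alpha\big\}+\Psi(\theta).$$

The required convexity holds as in part (a). We return the sum of subgradients of the separate convex terms.

Coin $j$ matters only on the closed set $E_j=\{\theta:\langle u_j,\theta\rangle-a\ge\Psi_0(\theta)\}$. There, $\langle u_j,\theta\rangle\ge a$ and $\|\theta\|\le a+2t$. Hence

$$\|\theta-au_j\|^2\le(a+2t)^2-a^2\le8\kappa a^2<(ra/2)^2,$$

so the sets $E_j$ are disjoint.

Writing $s=\langle u_j,\theta\rangle$, we have

$$\mathbb EH(\theta;x_j)-\|x_j\|^2\ge-\rho s+\pi_j(s-a)_+.$$

Equality holds at $\theta=su_j$ for $a\le s\le a+t$. Indeed, such a point lies in $E_j$, has $\Psi_0=0$ and has norm at most $w$. The separation of the covariates then makes term $j$ maximal in $H$.

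The right side has slope $-\rho$ below $a$ and slope $b_j\rho/2$ above $a$. Take $A_j=\{s\ge a+t/2\}$. Every wrong decision is improved by at least $\rho t/4=\Delta$, using $au_j$ if $b_j=1$ and $(a+t)u_j$ if $b_j=-1$.

The two coin laws satisfy $\nu\le C\rho$. Lemma 4 gives

$$\Gamma^*\ge ck/\rho\ge c\kappa^{d+1}n\sqrt T\ge c\chi\,n\sqrt T.\qquad∎$$

### B.4 Part (c)

Let $f_b$ and $g_b$ be the mean function and mean subgradient of the simulator in part (b). Flipping $b_j$ changes them only when $\theta\in E_j$, and by at most $C\rho$. It does not change the $x$-component of $g_b$. Consider

$$F'=f_b+\tfrac14(\xi_0+\langle\xi,\theta\rangle),\qquad(\xi_0,\xi)\sim N(0,\tau^2I_{q+1}).$$

Its returned subgradient is $g_b$, with $\xi/4$ added to the $\theta$-component. Call that component $G'$.

On a new seed, the response is equivalent to $(F'-\langle G',\theta\rangle,G')$. This vector is Gaussian with covariance $\tau^2I/16$, so $\nu\le C\rho^2/\tau^2$. By Lemma 4, some expected gap is at least $2\varepsilon$ whenever $\Gamma\le c\kappa^{d+2}\tau^2nT$.

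To satisfy Assumption 1, replace $\xi$ by zero when $\|\xi\|>1$. This preserves the mean and makes $F'$ 1-Lipschitz. With $\tau^{-2}=C(q+\log(1/\varepsilon))$, a replacement has probability at most $\varepsilon^{d+4}$. Since $\Gamma\le nT\le\varepsilon^{-d-2}$, the expected gap changes by at most $2\varepsilon^2<\varepsilon$. Finally, $\kappa^{d+2}\ge c\chi$. ∎

## Appendix C. Smooth Strongly Convex Objectives

### C.1 Proof of Lemma 3

The estimator is a randomly truncated telescoping sum (Rhee and Glynn 2015). For type 2, a seed survives with probability proportional to its measured curvature, in the spirit of sensitivity sampling (Langberg and Schulman 2010).

Let $G$ be the $\theta$-component of the returned subgradient, so $\|G\|\le1$ and $\mathbb EG=\nabla_\theta f$. For each dyadic cube $Q\subset\mathcal X$ of side $h_Q$, fix a design covariate $x_Q\in Q$. Put $z_Q=z(x_Q)$ and $\rho_Q=A\sqrt d\,h_Q$. All design points $z(x)$ with $x\in Q$ lie within $\rho_Q$ of $z_Q$. We use only levels $\ell\ge\ell_0$, where the constant $\ell_0$ ensures $6\sqrt{(q+d)\rho_Q}<1$. All points used below then lie in $Z^+$.

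*Measuring curvature.* Let $D$ be the number of convex variables, which is $q$ or $q+d$. For type 1, freeze $x$ at $x_Q$. Let $R\ge0$ be $F$ minus its tangent plane at $z_Q$, as a function of the convex variables.

For $r\le3\sqrt{\rho_Q}$, let $s_Q(r)$ be the sum of $R$ over the $2D$ points obtained by moving from $z_Q$ by $\pm2\sqrt D\,r$ along a coordinate axis. Their convex hull contains the ball of radius $2r$ about $z_Q$. Convexity and the bounded second derivatives of $f$ give

$$0\le R\le s_Q(r)\ \text{ on this ball},\qquad\mathbb Es_Q(r)\le Cr^2.\tag{7}$$

For type 2, (7) implies $\|G(z)-G(z_Q)\|\le s_Q(\rho_Q)/\rho_Q$ whenever $\|z-z_Q\|\le\rho_Q$. Let $o_Q$ be the minimum of 1 and of $s_{Q'}(\rho_{Q'})/\rho_{Q'}$ over $Q$ and its ancestors $Q'$ at levels at least $\ell_0$. Then $\mathbb Eo_Q\le Ch_Q$. For type 1, let $o_Q=1$. In both cases, the values of $G$ at two design points of $Q$ differ by at most $2o_Q$.

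*The estimator.* Set $\pi_Q=h_Qo_Q$, and draw $U$ uniformly from $(0,1)$. Let $Q_\ell$ be the level-$\ell$ cube containing $x$, and let $V_\ell=G(z_{Q_{\ell+1}})-G(z_{Q_\ell})$. Define

$$\hat G(x)=G(z_{Q_{\ell_0}})+\sum_{\ell=\ell_0}^{J-1}\frac{\mathbf 1\{U<\pi_{Q_\ell}\}}{\pi_{Q_\ell}}V_\ell.$$

If $\pi_{Q_\ell}=0$, then $V_\ell=0$ and we omit the term. Averaging over $U$ gives $G(z(x))$, so the estimator is unbiased. Term $\ell$ has norm at most $2^{\ell+1}$, which proves the almost-sure bound.

*Second moment.* Term $\ell$ has second moment $\mathbb E[\|V_\ell\|^2/\pi_Q]$, where $Q=Q_\ell$. For type 2, this is at most $4\mathbb Eo_Q/h_Q\le C$.

For type 1, write $\rho=\rho_Q$ and $z_{Q_{\ell+1}}=(\theta',x')$. The function $F(\cdot\,;x')$ minus the tangent plane at $z_Q$ is convex, is within $\rho$ of $R$, and has subgradient $V_\ell$ at $\theta'$. For $r\ge\rho$, (7) therefore gives $\|V_\ell\|\le(s_Q(r)+2\rho)/r$. For $t\in[\sqrt\rho,2]$, take $r=3\rho/t$. By Markov's inequality,

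$$\Pr(\|V_\ell\|>t)\le\Pr(s_Q(r)>\rho)\le C\rho/t^2.$$

Integration gives $\mathbb E\|V_\ell\|^2\le C\rho\log(2/\rho)$, so term $\ell$ has second moment at most $CJ$. For both types, Minkowski's inequality now yields $\mathbb E\|\hat G(x)\|^2\le CJ^3$.

*Cost.* Process a cube only if it is at level $\ell_0$ or if $U<\pi_Q$ for its parent $Q$. Since $\pi_Q$ decreases down the tree, this computes every nonzero term. Each processed cube takes at most $C$ calls, and $\mathbb E\pi_Q\le Ch_Q^\alpha$. The number of calls is thus at most $C2^{dJ}$, with mean at most $C\sum_{\ell\le J}2^{(d-\alpha)\ell}$. ∎

### C.2 The Upper Bound in Theorem 3

Note that $2^J\le2\varepsilon^{-1/(2m)}\le2/\sqrt\varepsilon$. Average $N=\lceil C_1J^4/\varepsilon\rceil$ independent copies of the estimator in Lemma 3, with $C_1$ large. By Bernstein's inequality in each coordinate and a union bound, all gradient errors are at most $\sqrt\varepsilon$, except with probability $\varepsilon^2$.

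The mean cost of this batch is at most $W=CNJ2^{(d-\alpha)_+J}$. One copy costs at most $C2^{dJ}$, and $W\ge cJ^52^{dJ}$. By Chernoff's inequality, the cost exceeds $2W$ with probability at most $\varepsilon^2$.

At every design covariate, start from $\theta=0$ and take projected gradient steps of size $1/L$, where $L=qB$. Use a new batch for each step. If a batch would exceed $2W$ calls, or the Lipschitz hypothesis of Lemma 3 fails, stop and return the zero policy.

The exact update is a contraction in $\theta$ with factor $1-\mu/L$, and is $C$-Lipschitz in $x$. The exact iterates are therefore $C$-Lipschitz in $x$, uniformly over the steps. While all batches succeed, the computed iterates stay within $\sqrt\varepsilon/\mu$ of the exact ones. Distinct design covariates are at least $\sqrt\varepsilon/2$ apart, so the hypothesis of Lemma 3 continues to hold with a fixed $A$.

After $CJ$ steps, all computed solutions are within $C\sqrt\varepsilon$ of $\theta_*(x)$, except with probability $CJ\varepsilon^2$.

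Differentiating $\nabla_\theta f(\theta_*(x);x)=0$ shows that the derivatives of $\theta_*$ up to order $m$ are bounded by $C$. Given $x$, use tensor-product Lagrange interpolation on a nearest block of $m^d$ adjacent design covariates, and project the result onto $\Theta$. The weights are bounded and reproduce polynomials of degree below $m$. Taylor's theorem gives, uniformly in $x$,

$$\|\hat\theta(x)-\theta_*(x)\|\le C(2^{-mJ}+\sqrt\varepsilon)\le C\sqrt\varepsilon.$$

Since $\theta_*(x)$ is interior, the gap is at most $\frac L2\|\hat\theta(x)-\theta_*(x)\|^2\le C\varepsilon$. The failure event adds at most $CJ\varepsilon^2$ to its expected supremum. The total cost is at most $CJW\le CJ^6\varepsilon^{-1-(d-\alpha)_+/(2m)}$. Rescaling $\varepsilon$ completes the proof. ∎

### C.3 The Lower Bound in Theorem 3

Fix a smooth function $\psi$ on $\mathbb R\times\mathbb R^d$, compactly supported in the open ball of radius $1/2$, with $\psi(t,0)=t$ for $|t|\le1/4$. For a large constant $C_2$, take

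$$h\in\big[(2C_2\sqrt\varepsilon)^{1/m},\,1\big],\qquad r=h^{\alpha/2},\qquad\beta=C_2\sqrt\varepsilon/r.$$

Then $r\ge h$, $\beta r\le h^m/2$ and $\beta\le1/2$.

Choose $k\ge h^{-d}$ covariates at least $h$ apart, and let $\sigma_j\in\{-1,1\}$ have mean $\beta b_j$. Let $F=\frac\mu2\|\theta\|^2+c_0H$, where

$$H=\|\theta\|^2+\|x\|^2+c_1r^2\sum_j\sigma_j\,\psi\Big(\frac{\theta_1}r,\frac{x-x_j}h\Big).$$

The bumps have disjoint supports. Their first derivatives, and their second derivatives in the convex variables, are bounded by $Cc_1$. Their contribution to the derivatives of $\nabla_\theta f$ up to order $m$ is at most $Cc_1\beta r/h^m\le Cc_1$. The minimizer has $|\theta_1|\le r/2$ and all other coordinates zero. Thus Assumptions 1 and 2 hold for small $c_0,c_1$ that do not depend on $C_2$.

For $|\theta_1|\le r/4$,

$$f(\theta;x_j)=(\mu/2+c_0)\|\theta\|^2+c_0c_1\beta r\,b_j\theta_1+\text{constant}.$$

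Its minimizer has $\theta_1=-b_jc_0c_1\beta r/(\mu+2c_0)$. This point lies in the stated range and is the global minimizer by convexity. Take $A_j=\{\theta_1\ge0\}$. By strong convexity, every wrong decision has gap at least $c(\beta r)^2\ge8\varepsilon$, provided $C_2$ is large.

Since $\nu\le C\beta^2$, Lemma 4 gives

$$\Gamma^*(\varepsilon)\ge ck/\beta^2\ge c\,h^{\alpha-d}/\varepsilon.$$

Choose $h=1$ if $d\le\alpha$, and the smallest permitted $h$ otherwise. ∎
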